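# Revealed Preferences Beat Bandit Feedback: Optimal Stackelberg Regret Against an Unknown Population

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the strategic classification model of Dong, Roth, Schutzman, Waggoner and Wu, with logistic loss and with agents drawn independently from an unknown population. Each agent has private features in $\mathbb R^d$ and a private convex, homogeneous cost of manipulating them. The learner sees only labels and manipulated features. We prove that the minimax Stackelberg regret over $n\ge d^4$ rounds is $d\sqrt n$ up to logarithmic factors, and we attain it in polynomial time. Costs may be nonsmooth, and their form and degree may vary between agents. We also prove that a learner who keeps only the loss of each manipulated report must suffer regret $\tilde\Omega(d^{4/3}\sqrt n)$. So no improvement in bandit convex optimization can reach the optimal rate through the original reduction.

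## 1 Introduction

A spam filter changes the mail that it is asked to filter. Senders who would be blocked rewrite their messages, each according to her own sense of which edits are cheap. The operator wants the filter that does best after this rewriting, which is a Stackelberg equilibrium strategy. Brückner and Scheffer (2011) and Hardt et al. (2016) showed how to compute such classifiers when the cost of manipulation is known.

Dong et al. (2018) removed that knowledge. Their learner deploys a linear classifier in each round and sees only how one new agent responds. They proved that convex homogeneous costs make the learner's loss a convex function of the classifier, so that bandit convex optimization applies.

This reduction discards most of the data. A strategic agent reports $d$ numbers, and the bandit algorithm keeps one. Yet it is not evident that the rest are useful. They do not determine the gradient of the loss, which depends on how the same agent would have responded to another classifier, and that agent never returns. How much, then, are revealed preferences worth?

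We answer this question for logistic loss when agents come from a fixed unknown population. In this setting, having low regret amounts to learning a Stackelberg equilibrium.

### 1.1 Our Results and Techniques

For $n\ge d^4$, the worst-case regret depends on the feedback as follows.

| What the learner sees of a strategic agent | Regret | Source |
|---|---|---|
| Her true features and cost | $O(\sqrt n)$ | Online gradient descent |
| Her manipulated features | $\tilde\Theta(d\sqrt n)$ | Theorems 3 and 4 |
| Only the resulting loss | $\tilde\Omega(d^{4/3}\sqrt n)$ | Theorem 5 |

The upper bound holds for every horizon. It needs no parametric model of the population and no smoothness or strong convexity. Our setting is narrower than that of Dong et al. in two respects: they also allow hinge loss and adversarial sequences of agents, and our upper bound covers neither.

The proof starts from the fact that a report is a subgradient of the agent's *indirect utility*. This is a different function from the learner's loss. We show that homogeneity nevertheless forces the two to have the same curvature up to constant factors, once an easily estimated quadratic is added. The learner thus has noisy values of the function she cares about, and noisy gradients of a proxy that bends in the same way.

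We then give a general algorithm for such problems. It learns a linear tilt that brings the proxy into line with the loss. To improve the tilt it must estimate a gradient of the loss from values, by randomly perturbing the classifier. The perturbation must be narrow enough to cost little and wide enough to give an accurate estimate. We obtain it by sampling from a Gibbs distribution of the tilted proxy, which can be done from reports alone. Theorems of Bizeul and Klartag (2025) and Milman (2015) show that a Gaussian with nearly the same covariance meets both requirements.

For the matching lower bound, we correlate agents' true features with their costs in two ways that cancel in the reports. The whole report then carries no more information than one noisy linear measurement.

### 1.2 Further Related Work

Dong et al. obtained regret $O(\sqrt d\,n^{3/4})$ and observed that $\tilde O(d^{9.5}\sqrt n)$ is also possible. Later progress on bandit convex optimization carries over to their model. The rate $\tilde O(d^{3/2}\sqrt n)$ is known for stochastic losses on the ball (Fokkema et al., 2024) and for adversarial losses (Bakhtiari et al., 2026). Recent preprints, surveyed by Nguyen and Do (2027), lower the exponent to about $1.41$ for stochastic losses on the ball. Rajaraman and Han (2026) show that it cannot fall below $4/3$, and our Theorem 5 is a reduction from their result. The testing argument in Theorem 4 follows Shamir (2013).

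Hazan and Levy (2014) and Suggala et al. (2024) study bandit losses whose curvature is comparable to that of a quadratic. Our proxy is unknown and may be far from quadratic. In performative prediction, Miller et al. (2021) estimate the response map of a location family, which here would correspond to one quadratic cost shared by all strategic agents. Chen et al. (2020) and Ahmadi et al. (2021) study a different model, in which agents care only about the sign of their score.

We borrow several tools. Our tilt update is a damped dual form of the gradient method for relatively smooth functions (Bauschke et al., 2017; Lu et al., 2018), with a one-point gradient estimate in the manner of Flaxman et al. (2005). Exploring according to a Gibbs covariance is familiar from linear bandits (Bubeck and Eldan, 2015), and Fokkema et al. use mean width to control Gaussian exploration. Our sampler is the proximal sampler of Lee et al. (2021), implemented with the first-order rejection sampling of Chen et al. (2026a,b); see also Gopi et al. (2022). We include its analysis because we must control where it queries.

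## 2 Model and Preliminaries

Let $d\ge2$, and let $\|\cdot\|$ be the Euclidean norm, with unit ball $\mathbb B$. Classifiers lie in a known compact convex set $K$ with $\mathbb B\subseteq K\subseteq R\mathbb B$. An agent $a=(x,y,f)$ has features $x\in\mathbb R^d$, a label $y\in\{-1,1\}$, and a cost function $f:\mathbb R^d\to\mathbb R$.

**Definition 1.** Fix known constants $\varepsilon>0$ and $1<r_0\le r_1<\infty$. An agent is *admissible* if:

- $\|x\|\le R$;
- $f$ is convex and positively homogeneous of some degree $r\in[r_0,r_1]$;
- $f(v)\ge\varepsilon\|v\|^r$ for all $v$.

These are quantitative versions of the conditions of Dong et al. A *population* is any distribution over admissible agents. In round $t=1,\dots,n$:

1. The learner deploys $\beta_t\in K$.
2. A new agent $a_t=(x_t,y_t,f_t)$ is drawn independently from the population.
3. If $y_t=1$, she reports $\hat x_t=x_t$. If $y_t=-1$, she is *strategic* and reports a maximizer of $\langle\beta_t,\hat x\rangle-f_t(\hat x-x_t)$. Ties are broken by any measurable function of $a_t$ and $\beta_t$.
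4. The learner sees $(\hat x_t,y_t)$ and loses $c_{a_t}(\beta_t)=\ell(-y_t\langle\hat x_t,\beta_t\rangle)$, where $\ell(v)=\log(1+e^v)$.

The Stackelberg regret is
$$\mathcal R_S=\sum_{t=1}^nc_{a_t}(\beta_t)-\min_{\beta\in K}\sum_{t=1}^nc_{a_t}(\beta),$$
where $c_a(\beta)$ is always evaluated at the agent's response to $\beta$.

Below, $C$ denotes a constant that may depend on $R,\varepsilon,r_0,r_1$ and may change between occurrences. We write $\asymp$ for equality up to such constants. The vector $\xi$ is always a standard Gaussian in $\mathbb R^d$.

**Lemma 1** (Dong et al., Theorem 2 and its proof). *For a strategic agent, let $F=f^*$ be the convex conjugate of her cost and let $s=r/(r-1)$. Then $F$ is finite, convex and homogeneous of degree $s$. Her best responses to $\beta$ form the set $x+\partial F(\beta)$, and each has score $\langle\hat x,\beta\rangle=\langle x,\beta\rangle+sF(\beta)$.*

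Admissibility gives $0<F(\beta)\le C\|\beta\|^s$ for $\beta\neq0$. So on $K$, reports have norm at most $C$, and losses are bounded by $C$ and $C$-Lipschitz. Every agent reports truthfully at $\beta=0$. For a non-strategic agent we put $F=0$.

Let $\bar c=\mathbb E_a c_a$, and define the pseudo-regret $\bar{\mathcal R}=\mathbb E\sum_t(\bar c(\beta_t)-\min_K\bar c)$. Jensen's inequality, and Hoeffding's inequality on a $1/n$-net of $K$, give
$$\bar{\mathcal R}\le\mathbb E\mathcal R_S\le\bar{\mathcal R}+C\sqrt{dn\log n}.\tag{1}$$

## 3 What a Best Response Reveals

By Lemma 1, a report is a subgradient of the agent's indirect utility
$$U_a(\beta)=\langle x,\beta\rangle+F(\beta).$$
The gradient of a strategic agent's score is instead $s\hat x-(s-1)x$, and the learner knows neither $s$ nor $x$. We show that the two functions nevertheless have comparable curvature. Write $g\preceq h$ if $h-g$ is convex on $K$. For quadratic forms this is the usual order on symmetric matrices.

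**Theorem 1.** *For an admissible agent, let $p_a(\beta)=U_a(\beta)+\langle x,\beta\rangle^2$. Then $C^{-1}p_a\preceq c_a\preceq Cp_a$.*

*Proof.* Restrict all functions to a segment $t\mapsto\beta+tu$ in $K$, and regard second derivatives as measures. Scores are bounded, so every value of $\ell'$ and $\ell''$ that occurs lies in $[1/C,1]$. We have
$$p_a''=F''+2\langle x,u\rangle^2dt.$$
For a non-strategic agent, $c_a''\asymp\langle x,u\rangle^2dt$, as required.

For a strategic agent, the score $g$ has derivative $g'=\langle x,u\rangle+sF'$. Hence
$$c_a''=\ell''(g)(g')^2dt+s\ell'(g)F''\asymp(g')^2dt+F''.$$
The function $N=F^{1/s}$ is nonnegative, homogeneous of degree one, and has convex sublevel sets. It is therefore convex. Away from the origin this gives
$$F''\ge s(s-1)N^{s-2}(N')^2dt=\frac{(F')^2}{rF}\,dt.$$
Since $F\le C$ on $K$, we get $(F')^2dt\le CF''$. Finally, $g'$ and $\langle x,u\rangle$ differ by $sF'$, so
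$$(g')^2dt+F''\asymp\langle x,u\rangle^2dt+F''.\qquad\square$$

**Examples and nonexamples.** The theorem covers $f(v)=\frac1r\|Av\|_p^r$, with $A$, $p$ and $r$ private to the agent. For $p\le2$, a lower bound on the singular values of $A$ gives a dimension-free $\varepsilon$. For $p>2$, the resulting $\varepsilon$ depends on $d$, as do the constants of Dong et al. When $p=1$ the loss has kinks, so no quadratic can replace $p_a$. The theorem fails for hinge loss, which has a kink that $p_a$ does not share.

Theorem 1 suggests the following abstraction.

**Definition 2.** A *proxy problem* consists of two unknown convex $L$-Lipschitz functions $c,\psi:K\to\mathbb R$ with
$$\kappa\psi\preceq c\preceq\psi,$$
where $L\ge1$ and $\kappa\in(0,1]$ are known. A query at $\beta\in K$ returns a fresh random pair $(\hat c,\hat g)$, whose law depends only on $\beta$, such that
$$|\hat c|\le L,\qquad\|\hat g\|\le L,\qquad\mathbb E\hat c=c(\beta),\qquad\mathbb E\hat g\in\partial\psi(\beta).$$

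## 4 Regret Minimization

In this section and the appendix, constants may also depend on $L$ and $\kappa$. Running times count arithmetic operations and calls to the Euclidean projection $\Pi_K$.

**Theorem 2.** *On every proxy problem, Algorithm 1 runs in polynomial time, and its $n\ge2$ queries satisfy*
$$\mathbb E\sum_{t=1}^n\big(c(\beta_t)-\min_Kc\big)\le Cd\sqrt n\log^6n.$$

Our main upper bound follows.

**Theorem 3.** *There is a polynomial-time learner with $\mathbb E\mathcal R_S\le Cd\sqrt n\log^6n$ for every population and every $n\ge2$.*

Both theorems are trivial unless $n\ge d^2$ and $n$ exceeds a large constant, so we assume this from now on.

*Proof of Theorem 3.* Let $\lambda=n^{-1/2}$ and $\Gamma=\mathbb E[xx^\top]$. Deploy $\beta=0$ for $\lceil C\sqrt n\log n\rceil$ rounds, and let $\hat\Gamma$ be the average of $x_tx_t^\top$ over these truthful reports. The matrices
$$(\Gamma+\lambda I)^{-1/2}(x_tx_t^\top+\lambda I)(\Gamma+\lambda I)^{-1/2}$$
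have mean $I$ and norm at most $1+R^2/\lambda$. By the matrix Chernoff bound, with probability at least $1-1/n$,
$$\tfrac12(\Gamma+\lambda I)\preceq\hat\Gamma+\lambda I\preceq2(\Gamma+\lambda I).$$
On this event, averaging Theorem 1 over the population shows that
$$c(\beta)=\bar c(\beta)+\lambda\|\beta\|^2,\qquad\psi(\beta)=C'\big(\mathbb E_aU_a(\beta)+\beta^\top(\hat\Gamma+\lambda I)\beta\big)$$
form a proxy problem, for suitable constants $C',L,\kappa$. One round answers one query, with
$$\hat c=c_{a_t}(\beta)+\lambda\|\beta\|^2,\qquad\hat g=C'\big(\hat x_t+2(\hat\Gamma+\lambda I)\beta\big).$$
The initial rounds and the term $\lambda\|\beta\|^2$ together cost $O(\sqrt n\log n)$. Apply Theorem 2 and (1). $\square$

By convexity, the average deployed classifier is therefore an $\epsilon$-optimal Stackelberg strategy, in expectation, after $\tilde O(d^2/\epsilon^2)$ agents.

### 4.1 Convex Optimization with a Curvature Proxy

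Let $\beta^*$ minimize $c$ on $K$, and write $\operatorname{gap}(\beta)=c(\beta)-c(\beta^*)$. For a *tilt* $w\in\mathbb R^d$, define
$$\phi_w(\beta)=\psi(\beta)-\psi(\beta^*)-\langle w,\beta-\beta^*\rangle.$$
The learner has stochastic subgradients $\hat g-w$ of this function. Put $\Delta_0=3LR$.

**Definition 3.** A tilt $w$ is *$\Delta$-accurate* if $\|w\|\le2\Delta_0$ and
$$\phi_w(\beta)\ge\tfrac12\operatorname{gap}(\beta)-\Delta\qquad\text{for all }\beta\in K.$$

The zero tilt is $\Delta_0$-accurate. Under an accurate tilt, any point where $\phi_w$ is small is cheap to query. The proof of Theorem 2 has three steps.

1. Given an accurate tilt, we find a Gaussian that is both cheap and informative (Lemma 2).
2. We use it to improve the accuracy by a constant factor (Lemma 4).
3. We sum the cost of these improvements.

> **Algorithm 1.** Let $\alpha$ be a small constant and $C_1$ a large one. Start with $w=0$ and $\Delta=\Delta_0$. Repeat the following stage until $n$ queries have been made.
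>
> 1. Compute $(z,S)$ from $(w,\Delta)$ by the procedure of Lemma 2.
> 2. Set $T=\lceil C_1d^2\log^{10}n/\Delta^2\rceil$ and $m_1=0$. For $t=1,\dots,T$:
>    - draw a standard Gaussian $\xi_t$ and let $Z_t=z+S\xi_t$;
>    - query $Y_t=(1-\alpha)m_t+\alpha Z_t$ and receive $(\hat c_t,\hat g_t)$;
>    - set $m_{t+1}=\Pi_K\big(m_t-(\hat g_t-w)/\sqrt T\big)$.
> 3. Replace $\Delta$ by $(1-\kappa/4)\Delta$, and replace $w$ by
> $$w^+=\frac w2+\frac1{2T}\sum_{t=1}^T\Big(\hat g_t-\frac{\hat c_t}{\alpha}S^{-1}\xi_t\Big).$$
>
> If a query would leave $K$ or a subroutine fails, query $0$ in all remaining rounds.

For the analysis, extend $\psi$ to $\mathbb R^d$ by $\beta\mapsto\min_{v\in K}(\psi(v)+L\|\beta-v\|)$. This extension is convex and $L$-Lipschitz. Extend $c$ by $c\circ\Pi_K$. We pretend that queries outside $K$ are answered exactly, and show that with high probability none is made. *With high probability* means with probability at least $1-Cn^{-5}$.

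Fix a stage with a $\Delta$-accurate tilt $w$ and $n^{-1/2}\le\Delta\le\Delta_0$. Write $\phi=\phi_w$, which is $3\Delta_0$-Lipschitz and vanishes at $\beta^*$. Define
$$\delta=\frac{\Delta}{6R\Delta_0},\qquad H=\{\beta\in K:\phi(\beta)\le\Delta\},\qquad\|v\|_H=\max_{\beta,\beta'\in H}\langle v,\beta-\beta'\rangle.$$
The set $H$ contains $(1-\delta)\beta^*+\delta\mathbb B$, so
$$\|v\|_H\ge2\delta\|v\|.\tag{2}$$

We use two standard facts. First, consider $T$ steps of projected gradient descent on $K$ with step size $T^{-1/2}$, iterates $m_t$, and bounded random gradients $v_t$. Zinkevich's (2003) bound and Azuma's inequality give, with high probability,
$$\frac1T\sum_{t=1}^T\langle\mathbb E_tv_t,m_t-\beta^*\rangle\le C\sqrt{\frac{\log n}T},\tag{3}$$
where $\mathbb E_t$ conditions on everything before step $t$.

Second, call $\gamma:\mathbb R^d\to[0,\infty)$ a *gauge* if it is convex and positively homogeneous of degree one. If $\gamma\ge\langle v,\cdot\rangle$, then $\mathbb E\gamma(\xi)\ge\mathbb E\langle v,\xi\rangle_+=\|v\|/\sqrt{2\pi}$. Together with Gaussian concentration, this shows that every nonzero gauge satisfies
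$$\operatorname{Lip}(\gamma)\le\sqrt{2\pi}\,\mathbb E\gamma(\xi),\qquad\mathbb E\exp\Big(\frac{\gamma(\xi)}{\mathbb E\gamma(\xi)}\Big)\le C.\tag{4}$$

### 4.2 Finding a Gaussian to Explore With

**Lemma 2.** *There is a procedure that makes at most $Cd^2\log^{10}n/\Delta^2$ queries, with expected total gap at most $Cd^2\log^{11}n/\Delta$. With high probability it stays in $K$ and returns a vector $z$ and a symmetric positive definite matrix $S$ such that, for a constant $C_0$:*

- *(a) with probability at least $1-n^{-10}$ over $\xi$, we have $z+S\xi\in K$ and $\phi(z+S\xi)\le C_0\Delta$;*
- *(b) $\mathbb E\|S^{-1}\xi\|_H\le C_0d\log^4n$.*

Part (a) requires $S$ to be small and part (b) requires it to be large. The next two results reconcile them. A random vector is *isotropic* if it has mean zero and covariance $I$.

**Lemma 3.** *Let $X$ be an isotropic log-concave random vector in $\mathbb R^d$, $d\ge2$. With universal constants:*

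- *(i) (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6.) For every gauge $\gamma$,*
$$\mathbb E\gamma(\xi)\le C\log d\cdot\mathbb E\gamma(X).$$
- *(ii) (Milman, 2015, the mean-width bound for $L_p$-centroid bodies at $p=d$.)*
$$\mathbb E_\xi\big(\mathbb E_X|\langle\xi,X\rangle|^d\big)^{1/d}\le Cd\log^2d.$$

Let $K'=(1-\delta)K$, so that $K'+\delta\mathbb B\subseteq K$. With $\Lambda=500\log n$, define
$$V_0(\beta)=d\Big(\frac{\phi(\beta)}\Delta+\frac\Lambda\delta\operatorname{dist}(\beta,K')\Big),\qquad V(\beta)=V_0(\beta)+d\|\beta\|^2.$$
Let $\mu$ be the distribution with density proportional to $e^{-V}$, and let $\bar x$ and $\Sigma$ be its mean and covariance. Let
$$A=\{\beta:V(\beta)\le(R^2+5)d\}.$$

Since $\phi\ge-\Delta$ on $K$ and $\phi$ is $3\Delta_0$-Lipschitz,
$$\frac{V(\beta)}d\ge-1+\frac\Lambda{2\delta}\operatorname{dist}(\beta,K')+\|\beta\|^2.\tag{5}$$
In the other direction,
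$$\beta\in K\text{ and }\phi(\beta)\le2\Delta\quad\Longrightarrow\quad V((1-\delta)\beta)\le(R^2+3)d.\tag{6}$$
It follows that $-d\le\min V\le(R^2+3)d$ and, since $n$ is large,
$$(1-\delta)H\subseteq A\subseteq\{\beta\in K:\phi(\beta)\le(R^2+5)\Delta\}.\tag{7}$$

**Claim 1.** *The point $\bar x$ is interior to $A$. If $\gamma_A$ is the Minkowski functional of $A-\bar x$, then*
$$\mathbb E\gamma_A(\Sigma^{1/2}\xi)\le C\log n,\qquad\mathbb E\|\Sigma^{-1/2}\xi\|_H\le Cd\log^2n.$$

*Proof.* Let $X\sim\mu$. Integration by parts gives $\mathbb E\langle\nabla V(X),X-v\rangle=d$ for every $v$. By convexity,
$$V(\bar x)\le\mathbb EV(X)\le\min V+d\le(R^2+4)d.$$
So $V$ rises by at least $d$ from $\bar x$ to the boundary of $A$. Convexity along rays from $\bar x$ now gives
$$\gamma_A(v-\bar x)\le1+\frac{V(v)-\min V}d\qquad\text{for all }v.$$
Thus $\mathbb E\gamma_A(X-\bar x)\le2$. Lemma 3(i), applied to $\Sigma^{-1/2}(X-\bar x)$, proves the first bound.

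For the second, fix $\beta\in A$ and a vector $\theta$ with $t=\langle\theta,\beta-\bar x\rangle>0$. The halfspace $E=\{v:\langle\theta,v-\bar x\rangle\ge0\}$ has $\mu(E)\ge1/e$ by Grünbaum's inequality. Since $V(\beta)\le\min V+Cd$, we have $V((v+\beta)/2)\le V(v)+Cd$ for all $v$. A change of variables gives
$$\Pr\big[\langle\theta,X-\bar x\rangle\ge t/2\big]=\mu\big((E+\beta)/2\big)\ge2^{-d}e^{-Cd}\mu(E).$$
By Markov's inequality, for every $\theta$,
$$\max_{\beta\in A}\langle\theta,\beta-\bar x\rangle\le C\big(\mathbb E|\langle\theta,X-\bar x\rangle|^d\big)^{1/d}.$$
Take $\theta=\pm\Sigma^{-1/2}\xi$, and apply Lemma 3(ii) and (7). $\square$

**Claim 2.** *Given a point of $H$, one can draw from a distribution within total variation distance $n^{-10}$ of $\mu$, using at most $Cd\log^6n/\Delta^2$ queries. With probability at least $1-n^{-10}$, every query lies in $K$ and has gap at most $C\Delta\log n$.*

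The proof is in Appendix A.

*Proof of Lemma 2.* Run projected stochastic gradient descent on $\phi$ for $\lceil C\log n/\Delta^2\rceil$ steps. By (3), with high probability the average of $\phi$ over the iterates is at most $\Delta$. Their average gap is then at most $4\Delta$, and their mean lies in $H$.

Let $C_2$ be a large constant and $M=\lceil C_2d\log^4n\rceil$. Use Claim 2 to draw independent samples $X_1,\dots,X_{2M}$. This gives the stated query count and total gap. Up to total variation error $n^{-9}$, we may treat the samples as exact. Return
$$z=\frac1{2M}\sum_{i=1}^{2M}X_i,\qquad S=\frac{\hat\Sigma^{1/2}}{C_2\log^2n},$$
where
$$\hat\Sigma=\frac1{2M}\sum_{i=1}^M(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^\top.$$

By Borell's lemma, the norm of a log-concave vector exceeds $Ct$ times its root mean square with probability at most $e^{-t}$, for $t\ge1$. Apply this to $\Sigma^{-1/2}(z-\bar x)$. Also use it to truncate the vectors $\Sigma^{-1/2}(X_{2i}-X_{2i-1})$ at norm $C\sqrt d\log n$, and then apply the matrix Chernoff bound. With high probability,
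$$\|\Sigma^{-1/2}(z-\bar x)\|\le\frac C{\sqrt{C_2}\log n},\qquad\tfrac12\Sigma\preceq\hat\Sigma\preceq2\Sigma,$$
where $C$ does not depend on $C_2$.

For large $C_2$, Claim 1 and the Lipschitz bound in (4) give $\gamma_A(z-\bar x)\le1/2$. The expectation of a convex function of a centered Gaussian increases with the covariance, so $\mathbb E\gamma_A(S\xi)\le C/(C_2\log n)$. By (4) and Markov's inequality, $\gamma_A(S\xi)\le1/2$ with probability at least $1-n^{-10}$. In that event $z+S\xi\in A$, and (7) gives (a).

Finally, $S^{-2}\preceq2C_2^2\log^4n\cdot\Sigma^{-1}$. The same monotonicity and Claim 1 give (b). $\square$

### 4.3 Improving the Tilt

**Lemma 4.** *Suppose that $(z,S)$ satisfies (a) and (b). Then step 2 of Algorithm 1 has expected total gap at most $C\Delta T$. With high probability it stays in $K$, and $w^+$ is $(1-\kappa/4)\Delta$-accurate.*

*Proof.* In this proof $C$ does not depend on $\alpha$ or $C_1$. We choose $\alpha$ first and $C_1$ afterwards. Write
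$$\mathbf A[\,\cdot\,]=\frac1T\sum_{t=1}^T\mathbb E_t[\,\cdot\,].$$
Each $Y_t$ has a density given the past, so all gradients below exist almost surely. Let
$$D_g(\beta,Y)=g(\beta)-g(Y)-\langle\nabla g(Y),\beta-Y\rangle$$
denote the Bregman divergence of $g$.

When the event in (a) holds for $\xi_t$, we have $Y_t\in K$. Since $T\le n^3$, all queries lie in $K$ with high probability. Applying (a) to both $\xi$ and $-\xi$ shows that $\|z\|\le R$ and $\|S\|_{\rm op}\le C$. By Cauchy–Schwarz, the exceptional event in (a) therefore contributes at most $n^{-4}\le\alpha\Delta$ to the expectation of any quantity bounded by $C(1+\|Z_t\|)$. In particular,
$$\mathbb E_t\phi(Z_t)\le(C_0+1)\Delta,\qquad\mathbb E_t\phi(Y_t)\ge\tfrac12\mathbb E_t\operatorname{gap}(Y_t)-(1+\alpha)\Delta.\tag{8}$$

*The queries are cheap.* By (3), with high probability
$$\mathbf A\langle\nabla\phi(Y_t),m_t-\beta^*\rangle\le\alpha\Delta.$$
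Also $Y_t-m_t=\frac\alpha{1-\alpha}(Z_t-Y_t)$, so convexity gives
$$\langle\nabla\phi(Y_t),Y_t-m_t\rangle\le\frac\alpha{1-\alpha}\big(\phi(Z_t)-\phi(Y_t)\big).$$
Adding these and using (8),
$$\mathbf A\langle\nabla\phi(Y_t),Y_t-\beta^*\rangle\le C\alpha\Delta.\tag{9}$$
Since $\phi(\beta^*)=0$, this implies $\mathbf A\phi(Y_t)\le C\alpha\Delta$. Then (8) gives $\mathbf A\operatorname{gap}(Y_t)\le C\Delta$, which proves the bound on the total gap. Because $D_\psi=D_\phi$, inequalities (8) and (9) also give
$$\mathbf AD_\psi(\beta^*,Y_t)\le(1+C\alpha)\Delta.\tag{10}$$

*The mean update contracts.* Let $\rho=\psi-c$, so that $0\preceq\rho\preceq(1-\kappa)\psi$. Let $\bar w=\mathbf A\nabla\rho(Y_t)$. For $\beta\in K$ and $Y$ interior to $K$,
$$\begin{aligned}\rho(\beta)-\rho(\beta^*)-\langle\nabla\rho(Y),\beta-\beta^*\rangle&=D_\rho(\beta,Y)-D_\rho(\beta^*,Y)\\&\ge-(1-\kappa)D_\psi(\beta^*,Y).\end{aligned}$$
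Average over the $Y_t$, add $\operatorname{gap}(\beta)$ to both sides, and use (10). For all $\beta\in K$,
$$\phi_{\bar w}(\beta)\ge\operatorname{gap}(\beta)-(1-\kappa+C\alpha)\Delta.\tag{11}$$

*The noise is small on $H$.* Gaussian integration by parts gives $\mathbb E_t[\hat c_t\xi_t]=\alpha S\,\mathbb E_t\nabla c(Y_t)$. Hence $w^+=\frac12(w+\bar w+\zeta)$, where
$$\zeta=\frac1T\sum_t(\hat g_t-\mathbb E_t\hat g_t)-\frac1{\alpha T}S^{-1}W,\qquad W=\sum_t\big(\hat c_t\xi_t-\mathbb E_t[\hat c_t\xi_t]\big).$$
By Azuma's inequality in each coordinate, the first term of $\zeta$ has $\|\cdot\|_H$-norm at most $C\sqrt{d\log n/T}$ with high probability.

To bound the second term we compare $W$ with a Gaussian. Let $b\in[-L,L]$ be jointly distributed with $\xi$ in any way. Let $(b',\xi')$ be an independent copy and $\sigma$ an independent uniform sign. For convex $\Phi$ and any $v$,
$$\begin{aligned}\mathbb E\Phi(v+b\xi-\mathbb E[b\xi])&\le\mathbb E\Phi\big(v+\sigma(b\xi-b'\xi')\big)\\&\le\mathbb E\Phi(v+2\sigma b\xi)\le\mathbb E\Phi(v+2L\xi).\end{aligned}$$
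The first two steps use Jensen's inequality and symmetry. The last holds because $t\mapsto\mathbb E_\sigma\Phi(v+t\sigma\xi)$ is even and convex. Applying this conditionally for $t=T,\dots,1$ yields
$$\mathbb E\Phi(W)\le\mathbb E\Phi(2L\sqrt T\xi).$$

Take $\gamma(v)=\|S^{-1}v\|_H$ and $\Phi(v)=\exp\big(\gamma(v)/(2L\sqrt T\,\mathbb E\gamma(\xi))\big)$. By (4), (b) and Markov's inequality, $\gamma(W)\le C\sqrt T\,d\log^5n$ with high probability. So for large $C_1$,
$$\|\zeta\|_H\le\alpha\Delta.\tag{12}$$

*Conclusion.* If $\beta\in K$ and $\phi(\beta)>\Delta$, then $\beta^*+\frac\Delta{\phi(\beta)}(\beta-\beta^*)\in H$ by convexity. Hence (12) gives, for all $\beta\in K$,
$$\langle\zeta,\beta-\beta^*\rangle\le\alpha\max\{\Delta,\phi(\beta)\}\le\alpha(\phi(\beta)+2\Delta).$$
Combining this with (11) and $\phi\ge-\Delta$,
$$\begin{aligned}2\phi_{w^+}(\beta)&=\phi(\beta)+\phi_{\bar w}(\beta)-\langle\zeta,\beta-\beta^*\rangle\\&\ge\operatorname{gap}(\beta)-(2-\kappa+C\alpha)\Delta.\end{aligned}$$
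Choose $\alpha\le1/(3R)$ so that $C\alpha\le\kappa/2$. This gives the required inequality for $\phi_{w^+}$. By (2) and (12), $\|\zeta\|\le\Delta_0$. Also $\|\bar w\|\le2L\le\Delta_0$. Therefore $\|w^+\|\le2\Delta_0$. $\square$

*Proof of Theorem 2.* Let $\Delta_i=(1-\kappa/4)^i\Delta_0$, and let $j$ be the first index with $\Delta_j<d\log^5n/\sqrt n$. If $j=0$, then $n\le Cd\sqrt n\log^5n$ and the bound is trivial.

Otherwise $\Delta_j\ge\frac34d\log^5n/\sqrt n\ge n^{-1/2}$. Stage $j$ would last more than $n$ rounds, so no later stage is reached. Apply Lemmas 2 and 4 to each of these $O(\log n)$ stages. The failure events contribute $O(1)$ to the expected regret, and the rest is at most
$$\sum_{i=0}^j\frac{Cd^2\log^{11}n}{\Delta_i}\le Cd\sqrt n\log^6n.$$
Between queries the algorithm only draws random numbers, projects and performs linear algebra, so it runs in polynomial time. $\square$

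## 5 Lower Bounds

All agents in this section are admissible with $R=2$, $r=2$ and $\varepsilon=1/20$, and all constants are universal. In both constructions, half of the population is non-strategic and has $x=e_1$. By (1), it suffices to bound the pseudo-regret.

### 5.1 The Rate Is Optimal

**Theorem 4.** *Let $K=\mathbb B$ and $n\ge C$. For every learner there is a population for which*
$$\mathbb E\mathcal R_S\ge\frac{\min\{d\sqrt n,\,n^{3/4}\}}{C\log^2n}.$$
*Every cost in this population has the form $f(v)=\frac12v^\top Q^{-1}v$ with $\frac12I\preceq Q\preceq\frac32I$.*

*Proof.* Let $k=\min\{d-1,\lfloor n^{1/4}\rfloor\}$, and write $\beta=(b,u,u')$ with $b\in\mathbb R$ and $u\in\mathbb R^k$. For a small constant $\epsilon_0$, put
$$\sigma=\epsilon_0/\sqrt{\log n},\qquad\eta^2=\epsilon_0k/\sqrt n.$$
The populations are indexed by $\nu\in\{-\eta,\eta\}^k$. Note that $\|\nu\|^2\le\epsilon_0\le1/16$.

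Take independent standard Gaussians $G_1,G_2\in\mathbb R^k$ and $g_1',g_2'\in\mathbb R$. Set
$$g_1=\langle\nu,G_2\rangle+\sqrt{1-\|\nu\|^2}\,g_1',\qquad g_2=-\langle\nu,G_1\rangle+\sqrt{1-\|\nu\|^2}\,g_2'.$$
In the first $k+1$ coordinates, a strategic agent has
$$x=\sigma\begin{pmatrix}g_1\\G_1/\sqrt k\end{pmatrix},\qquad Q=I+\sigma\begin{pmatrix}g_2&G_2^\top/\sqrt k\\G_2/\sqrt k&0\end{pmatrix}.$$
In the remaining coordinates $x$ is zero and $Q$ is the identity. Her report is $\hat x=x+Q\beta$.

With probability at least $1-n^{-4}$, we have $\|x\|\le1$ and $\|Q-I\|_{\rm op}\le1/2$. Otherwise we replace $(x,Q)$ by $(0,I)$. This replacement changes the law of the transcript by at most $n^{-3}$ in total variation, and the population loss by $O(n^{-2})$. It thus changes the pseudo-regret by $o(1)$, and we may analyze the unmodified Gaussian model.

*Information in a report.* Given $\beta$, the report is equivalent to the pair
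$$P=g_1+bg_2+\langle G_2,u\rangle/\sqrt k,\qquad W=G_1+bG_2.$$
The law of $W$ does not depend on $\nu$. Neither does
$$\operatorname{Cov}(P,W)=b\nu-b\nu+bu/\sqrt k.$$
So $\nu$ enters only through the conditional variance
$$\operatorname{Var}(P\mid W)=1+b^2+\frac{\|u\|^2}{k(1+b^2)}+\frac{2\langle\nu,u\rangle}{\sqrt k}\in[\tfrac12,4].$$
If $\nu$ and $\nu'$ differ only in coordinate $j$, one round therefore contributes at most $C\eta^2u_j^2/k$ to the Kullback–Leibler divergence between their transcripts.

*The optimal classifier.* A strategic agent's score is Gaussian, with mean $\|\beta\|^2$ and variance $\sigma^2\omega_\nu(\beta)$, where
$$\omega_\nu(\beta)=b^2+b^4+\frac{(1+4b^2)\|u\|^2}k+\frac{2b^2\langle\nu,u\rangle}{\sqrt k}.$$
Let $J(m,v)$ be the mean of $\ell$ under $N(m,v)$. The population loss is
$$\bar c_\nu(\beta)=\tfrac12\ell(-b)+\tfrac12J\big(\|\beta\|^2,\sigma^2\omega_\nu(\beta)\big).$$
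Since $\partial_vJ=\frac12\partial_m^2J$, the derivatives of $J$ of orders one to three are bounded. So on $K$, the gradient and Hessian of $\bar c_\nu$ are within $C\sigma^2$ in norm of those of
$$\tfrac12\ell(-b)+\tfrac12\ell(\|\beta\|^2).$$
This function has Hessian at least $\frac12I$. Its minimizer is $(b_0,0,0)$ with $b_0\in(\frac14,\frac12)$, as the signs of its derivative at those two values show.

Consequently $\frac14I\preceq\nabla^2\bar c_\nu\preceq CI$, and $\bar c_\nu$ has an interior minimizer $(b^*,u^*,0)$ with $b^*\ge1/5$. By rotational symmetry, $u^*$ is a multiple of $\nu$, with the same multiplier for every $\nu$. The gradient in $u$ at $(b^*,0,0)$ is $\sigma^2(b^*)^2(\partial_vJ)\nu/\sqrt k$, whose norm is $\asymp\sigma^2\eta$. The Hessian bounds give $\|u^*\|\asymp\sigma^2\eta$. So every coordinate of $u^*$ has the same magnitude $\tau\asymp\sigma^2\eta/\sqrt k$.

*Testing.* Let $\mathcal R_j(\nu)=\mathbb E_\nu\sum_t(u_{t,j}-u_j^*)^2$. Strong convexity gives $\bar{\mathcal R}\ge\frac18\sum_j\mathcal R_j(\nu)$. We claim that if $\nu$ and $\nu'$ differ only in coordinate $j$, then
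$$\mathcal R_j(\nu)+\mathcal R_j(\nu')\ge n\tau^2/2.$$
This is immediate if $\mathcal R_j(\nu)>n\tau^2$. Otherwise $\mathbb E_\nu\sum_tu_{t,j}^2\le4n\tau^2$, so the divergence between the transcripts is at most
$$C\eta^2n\tau^2/k\le C\eta^4n/k^2=C\epsilon_0^2\le1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. In each round, the two probabilities that $u_{t,j}u_j^*\le0$ therefore sum to at least $1/2$. This proves the claim.

Averaging over $\nu$, some population has
$$\bar{\mathcal R}\ge kn\tau^2/32\asymp\sigma^4\eta^2n\asymp k\sqrt n/\log^2n.\qquad\square$$

### 5.2 The Reports Are Necessary

Call a learner *loss-only* if, in strategic rounds, she uses only the label and the loss. She may use everything she sees in the other rounds. This class contains the algorithm of Dong et al. and every direct application of bandit convex optimization.

**Theorem 5.** *Let $d\ge C$, $n\ge Cd^{10/3}$, and $K=[-1,1]\times\mathbb B^{d-1}$. For every loss-only learner there is a population for which*
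$$\mathbb E\mathcal R_S\ge\frac{d^{4/3}\sqrt n}{C\sqrt{\log n}}.$$

*Proof.* Rajaraman and Han (2026) prove the following for $k\ge C$ and $n\ge Ck^{10/3}$. Every algorithm that observes a convex $1$-Lipschitz function $g:\mathbb B^k\to\mathbb R$ with independent $N(0,1)$ noise has expected regret at least $k^{4/3}\sqrt n/C$ for some such $g$.

Take $k=d-1$. After $O(\log n)$ queries at the origin we can subtract an estimate of $g(0)$ and assume $|g|\le2$, except with probability $n^{-2}$.

Put $\sigma=1/(8\sqrt{\log n})$. For $\beta=(b,u)$, let $p=\max\{|b|,\|u\|\}$ and $v=u/p$, with $v=0$ at the origin. A strategic agent has $x=0$ and draws $Z\sim N(0,1)$, replaced by $0$ if $\sigma|Z|>1/2$. Define
$$N(\beta)=p\,\big(2+\sigma(g(v)+Z)\big).$$
The perspective function $(t,u)\mapsto t(2+\sigma Z)+\sigma t\,g(u/t)$ is convex on $\{t\ge\|u\|\}$. It is increasing in $t$, with slope at least $\frac32-3\sigma$. So $N$, which is its minimum over $t\ge p$, is convex. Also $N$ is homogeneous of degree one and $p\le N\le3p$.

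Thus $f=(N^2/2)^*$ is an admissible cost of degree two. By Lemma 1, the agent's score is $N(\beta)^2$. One noisy value $g(v)+Z$ and a coin toss for the label therefore simulate one round of loss-only feedback. The replacement of $Z$ affects the simulation with probability at most $n^{-2}$.

It remains to compare regrets. Let $g^*=\min g$ and
$$\Psi(p,q)=\tfrac12\ell(-p)+\tfrac12\mathbb E\,\ell\big(p^2(2+\sigma(q+Z))^2\big).$$
Then $\bar c(\beta)\ge\Psi(p,g(v))$, with equality when $b=p$. In particular, $\min_K\bar c\le\min_{p\in[0,1]}\Psi(p,g^*)$. For $|q|\le2$,
$$\partial_q\Psi\ge\sigma p^2/2,\qquad\log2-p/4\le\Psi(p,q)\le\log2-p/4+5p^2.$$
Taking $p=1/40$ shows that $\min_K\bar c\le\log2-1/320$. So any $\beta$ with $p<1/160$ is suboptimal by at least $1/640$. For larger $p$, use the bound on $\partial_q\Psi$. In both cases,
$$\bar c(\beta)-\min_K\bar c\ge\frac\sigma C\big(g(v)-g^*\big).$$
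The simulation is therefore a bandit algorithm with regret at most $C\bar{\mathcal R}/\sigma+C\log n$, and the theorem follows. $\square$

## 6 Discussion and Open Questions

For a fixed population, revealed preferences tell the learner enough about the curvature of her loss to make it as easy as a linear bandit problem. They do not tell her its slope, so the problem is no easier than that.

Three questions remain. First, what is the optimal regret against the oblivious adversary of Dong et al.? Our lower bounds apply to that adversary, but our sampler needs the proxy to stay fixed throughout a stage. Second, is there an observable proxy for hinge loss, or does its kink force a worse dependence on $d$? Third, Theorems 3 and 4 match only when $n\ge d^4$. We do not know the optimal rate for a fixed population over shorter horizons.

## References

- Ahmadi, S., Beyhaghi, H., Blum, A., and Naggita, K. (2021). The strategic perceptron. *EC*.
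- Bakhtiari, A., Jamieson, K., Lattimore, T., and Ratliff, L. (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- Bauschke, H., Bolte, J., and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*.
- Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Brückner, M. and Scheffer, T. (2011). Stackelberg games for adversarial prediction problems. *KDD*.
- Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026b). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
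- Chen, Y., Liu, Y., and Podimata, C. (2020). Learning strategy-aware linear classifiers. *NeurIPS*.
- Dong, J., Roth, A., Schutzman, Z., Waggoner, B., and Wu, Z. S. (2018). Strategic classification from revealed preferences. *EC*. arXiv:1710.07887.
- Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.
- Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. (2024). Online Newton method for bandit convex optimisation. arXiv:2406.06506.
- Gopi, S., Lee, Y. T., and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.
- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. (2016). Strategic classification. *ITCS*.
- Hazan, E. and Levy, K. (2014). Bandit convex optimization: towards tight bounds. *NeurIPS*.
- Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
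- Lu, H., Freund, R., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*.
- Miller, J., Perdomo, J., and Zrnic, T. (2021). Outside the echo chamber: optimizing the performative risk. *ICML*.
- Milman, E. (2015). On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*. arXiv:1402.0209.
- Nguyen, D. H. and Do, N. T. (2027). On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388.
- Rajaraman, N. and Han, Y. (2026). The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Suggala, A., Sun, Y. J., Netrapalli, P., and Hazan, E. (2024). Second order methods for bandit optimization and control. *COLT*.
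- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Missing Proofs in Section 4

### Proof of Claim 2

A query gives an unbiased subgradient of $V_0$ with norm at most $G=2d\Lambda/\delta$. Set
$$h=\frac1{1000\,G^2\log n}.$$
We first analyze an ideal Markov chain, then implement it, and finally locate its queries.

**The ideal chain.** Given $\beta_0\in H$, let $X_0$ be uniform on the ball
$$D=(1-\delta)\big((1-\delta)\beta_0+\delta\mathbb B\big).$$
By (6), $D\subseteq A$. Its radius is at least $\delta/2\ge1/n$. From $X_k$, draw $Y=X_k+\sqrt h\,\xi$, and then draw $X_{k+1}$ from
$$\mu_Y(dv)\propto\exp\Big(-V(v)-\frac{\|v-Y\|^2}{2h}\Big)dv.$$
This is a Gibbs sampler, and it leaves $\mu$ invariant.

The measure $\mu_Y$ is $(2d+1/h)$-strongly log-concave, and $\nabla\log(d\mu_{Y'}/d\mu_Y)=(Y'-Y)/h$. Talagrand's transport inequality and the log-Sobolev inequality therefore give
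$$W_2(\mu_Y,\mu_{Y'})\le\frac{\|Y-Y'\|}{1+2dh}.$$
So each step contracts the Wasserstein distance $W_2$ by the factor $1+2dh$. The initial distance to $\mu$ is at most $C$, by (5) and $\mathbb E_\mu V\le Cd$.

After $\lceil30\log n/(dh)\rceil$ steps, the distance is at most $Cn^{-30}$. One further step begins by adding Gaussian noise, so it brings the total variation distance below $Cn^{-30}/\sqrt h\le n^{-20}$. The number of steps is at most $Cd\log^4n/\Delta^2\le n^2$.

**Implementing a step.** Let $y=Y/(1+2dh)$ and $h'=h/(1+2dh)$. Then $\mu_Y$ has density proportional to $e^{-V_0}$ with respect to $N(y,h'I)$. Propose $y+\eta$, where $\eta\sim N(0,h'I)$.

To estimate the log-density of the proposal, draw $\eta'\sim N(0,h'I)$ and a uniform $\theta\in[0,\pi/2]$. Put
$$\eta_\theta=\eta\cos\theta+\eta'\sin\theta,\qquad\dot\eta_\theta=-\eta\sin\theta+\eta'\cos\theta.$$
Query $y+\eta_\theta$ to get a stochastic subgradient $g$ of $V_0$, and let $W=\frac\pi2\langle g,\dot\eta_\theta\rangle$. Integrating along the arc,
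$$\omega(\eta):=\mathbb E[W\mid\eta]=\mathbb EV_0(y+\eta')-V_0(y+\eta).$$
Reweighting the proposal by $e^\omega$ would therefore give exactly $\mu_Y$.

Let $\bar W$ be $W$ clipped to $[-1,1]$, and let $\bar\omega(\eta)=\mathbb E[\bar W\mid\eta]$. Draw $J\sim\operatorname{Poisson}(2)$ and copies $\bar W_1,\dots,\bar W_J$ that are independent given $\eta$. Accept the proposal with probability $\prod_{j=1}^J(1+\bar W_j)/2$, and otherwise start a new trial.

By the Poisson generating function, the acceptance probability given $\eta$ is $e^{\bar\omega(\eta)-1}\ge e^{-2}$. So the output is the proposal reweighted by $e^{\bar\omega}$.

Unconditionally on $\eta$, the vector $\dot\eta_\theta$ is $N(0,h'I)$ and independent of $(\eta_\theta,g)$. Hence $W$ is a mixture of centered Gaussians, each with variance at most $(\pi/2)^2G^2h\le1/(400\log n)$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E|e^\omega-e^{\bar\omega}|\le e\,\big(\mathbb E(W-\bar W)^2\big)^{1/2}\big(\mathbb Ee^{2|W|}\big)^{1/2}\le Cn^{-50}.$$
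Since $\mathbb Ee^{\bar\omega}\ge1/e$, the output is within $Cn^{-50}$ of $\mu_Y$ in total variation.

Declare failure if the number of trials, or any $J$, exceeds $C\log n$. A step then uses at most $C\log^2n$ queries and has total variation error at most $n^{-20}$. This proves the stated query count and accuracy. It also shows that the implemented and ideal chains can be coupled to agree throughout, except with probability $n^{-18}$.

**Where the queries fall.** The density of $X_0$ is at most $e^{(R^2+5)d-V}/\operatorname{vol}(D)$. Since $e^{-V}$ is invariant, the same bound holds for every $X_k$ in the ideal chain. By (5), $\int e^{-V/2}\le(C/\sqrt d)^d$. Also $\operatorname{vol}(D)\ge(n\sqrt d)^{-d}$. Therefore
$$\Pr[V(X_k)>100d\log n]\le\frac{e^{(R^2+5)d}\,n^{-50d}}{\operatorname{vol}(D)}\int e^{-V/2}\le n^{-20}.$$
Outside this event, (5) gives $\operatorname{dist}(X_k,K')\le\delta/2$, so $X_k\in K$. Moreover $\phi(X_k)\le100\Delta\log n$. Accuracy of $w$ then gives $\operatorname{gap}(X_k)\le C\Delta\log n$.

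Given $Y$, each of the $C\log^2n$ potential queries of the next step has law $N(y,h'I)$. Except with probability $n^{-20}$, its distance from $X_k$ is at most
$$2dhR+C\sqrt{hd\log n}\le\delta/2.$$
It then lies in $K'+\delta\mathbb B\subseteq K$ and has gap at most $C\Delta\log n$. A union bound over all steps and queries completes the proof. $\square$
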